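\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bk}{\mathbf{k}}

\title{Signature Lasso for Very Rough Fractional Brownian Motion:\\
Universality and Its Loss under Standardization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample a fractional Brownian motion with $d\ge2$ independent components and Hurst parameter $H\le1/4$ at $n$ equidistant times, and interpolate linearly. The signature of this path diverges as $n\to\infty$. We ask what a regression on it learns at a fixed truncation level $K$. The answer depends on whether the features are standardized.

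For least squares, and for the unstandardized Lasso with vanishing penalty, the excess risk converges as $n$ and the number of paths grow. Its limit tends to zero as $K\to\infty$ for every square-integrable response, even without time augmentation. For the standardized Lasso and $H<1/4$ this fails, even with time augmentation. If the penalty decays no faster than a power of $n$, the excess risk for a rainbow option is asymptotically at least a positive constant that depends neither on $K$ nor on the number of paths. We locate all critical penalty sizes for functions of the terminal value. With time augmentation and slowly vanishing penalties, we show that the learnable functionals are exactly those whose mixed second Malliavin derivatives vanish on the diagonal. At $H=1/4$ the time-augmented standardized Lasso is still universal.
\end{abstract}

\section{Introduction}

Signature regression relies on universal nonlinearity: linear combinations of iterated integrals approximate general functionals of a path. Mohaddes, Iafrate and Lederer \cite{MIL} propose the signature Lasso for fractional Brownian motion (fBm), with small Hurst parameters as a main motivation, and test it on option payoffs. Their moment bounds for $H<1/2$ concern the rough path of Nualart and Tindel \cite{NT}. From data one computes a different object, the signature of an interpolated sample, and for $H\le1/4$ this object has no limit. We study whether the regression nevertheless has one, and whether it is still universal.

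\textbf{Sampled Fractional Brownian Motion.}
Throughout, $d\ge2$ and $0<H\le1/4$. The process $B=(B^1,\dots,B^d)$ on $[0,1]$ has independent centered Gaussian components, with $B_0=0$ and $\E(B^i_{s,t})^2=|t-s|^{2H}$, where $B_{s,t}=B_t-B_s$. Its piecewise linear interpolation at the times $k/n$ is $B^n$. Time is the extra component $B^{n,0}_t=t$. We set
\begin{equation}\label{kappa}
\kappa_n^2=\begin{cases}\sigma_H^2\,n^{1-4H},&H<1/4,\\ \frac18\log n,&H=1/4,\end{cases}
\qquad
\sigma_H^2=\sum_{k\ge1}\omega_k\Big(k^{2H}-\frac{1+\omega_k}{2}\Big),
\end{equation}
where $\omega_k=|k|^{2H}-\frac12(|k+1|^{2H}+|k-1|^{2H})$. We will see that $\kappa_n^2$ is the asymptotic variance of the L\'evy area of $B^n$.

\textbf{Signature of the Sample.}
For a word $w=i_1\cdots i_k$ of length $|w|=k$, let
\[
S^n_w=\int_{0<t_1<\dots<t_k<1}dB^{n,i_1}_{t_1}\cdots dB^{n,i_k}_{t_k},\qquad S^n_\emptyset=1.
\]
A model \emph{with time} uses the letters $0,\dots,d$, and a model \emph{without time} uses $1,\dots,d$.

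\begin{definition}[Order of a word]
A pair of letters is \emph{mixed} if the two letters are different and both nonzero. The \emph{order} $m(w)$ is the largest number of disjoint mixed pairs of adjacent letters in $w$.
\end{definition}

For example, $m(102)=0$, $m(1122)=1$ and $m(1212)=2$. We show that $S^n_w$ has exact size $\kappa_n^{m(w)}$. Thus the identity $B^1_1B^2_1=S^n_{12}+S^n_{21}$ is a cancellation between two divergent features, and standardization makes such cancellations expensive. One might hope that longer words can replace them. Our main finding is that they can at $H=1/4$, when time is included, and that they cannot for $H<1/4$.

\textbf{Earlier Work.}
Coutin and Qian \cite{CQ} proved that interpolated signatures converge for $H>1/4$ and not for $H\le1/4$. In the latter range there is not even a local square-integrable lift \cite{CF}. Unterberger \cite{Unt} showed, for an analytic approximation and $H<1/4$, that the rescaled L\'evy area tends to an independent Brownian motion. Hairer \cite{Hai} showed that mollified fBm, multiplied by a suitable vanishing constant, tends to a pure area rough path. These are the closest predecessors of Section~\ref{sec:moments}. Hairer's scaling corresponds to dividing $S^n_w$ by $\kappa_n^{|w|/2}$, and it removes $B$ from the limit. For regression we need the exact size and limit of every linear combination of features, jointly with $B$. For $1/4<H<1/2$, Huber \cite{Hub} finds a related distinction between the words $1212$ and $1122$ in the bias of the expected signature.

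On the statistical side, Guo, Wang, Zhang and Zhao \cite{Guo} study selection by the standardized signature Lasso, and Horvath et al.\ \cite{Hor} study learning rates for signature regression. Ceylan and Pr\"omel \cite{CP} prove $L^p$ universality for interpolated fBm with time, for $H>1/4$. An $L^p$ density theorem for rough paths that needs no time component is in \cite{OP}. We know of no earlier result on the limit of signature regression for $H\le1/4$, or on a loss of universality caused by standardization.

\section{Lasso regression for finely sampled paths}\label{sec:lasso}

\subsection{The estimators}

Let $Y$ be a square-integrable response, and put $F=\E[Y\mid B]$. We observe $N=N_n$ independent copies of $(B^n,Y)$, with features $S^n_{w,\nu}$ and responses $y_\nu$. Fix $K\ge2$, and let $\hat\beta$ be any measurable minimizer of
\begin{equation}\label{lasso}
\frac1N\sum_{\nu=1}^N\Big(y_\nu-\sum_{|w|\le K}\beta_wS^n_{w,\nu}\Big)^2+\lambda_n\sum_{|w|\le K}s_w|\beta_w|.
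\end{equation}
The \emph{raw Lasso} has $s_w=1$. It is the estimator of \cite{MIL}, up to the normalization of $\lambda_n$, and it is least squares if $\lambda_n=0$. The \emph{standardized Lasso} has $s_w^2=N^{-1}\sum_\nu(S^n_{w,\nu})^2$, which amounts to scaling each column of the design to unit mean square. The excess risk is
\[
\cE_n=\Big\|F-\sum_{|w|\le K}\hat\beta_wS^n_w\Big\|_2^2,
\]
where the norm is taken over a new path with the training data fixed. The level $K$ is always fixed while $n\to\infty$.

\subsection{Raw features}

\begin{theorem}[Universality of the raw Lasso]\label{thm:raw}
Let $H\le1/4$, $N_n\to\infty$ and $0\le\lambda_n\to0$. For the raw Lasso, with or without time,
\[
\cE_n\longrightarrow r_K:=\dist(F,\mathcal V_K)^2\quad\text{in probability},
\]
where $\mathcal V_K$ is the finite-dimensional space defined in Section~\ref{sec:moments}. Moreover, $r_K\to0$ as $K\to\infty$.
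\end{theorem}

The proof is in Appendix~\ref{app:raw}. Without time, the only fixed linear combinations of features that stay bounded in $L^2$ are polynomials in $B_1$, by Theorem~\ref{thm:limit} below. So all further information on the path comes from divergent features. For instance, $\kappa_n^{-2}S^n_{12}S^n_{112}$ is linear in the signature and tends in law to $W_1\int_0^1B^1\,dW$, where $W$ is an independent Brownian motion. The mean of this limit given $B$ is $\int_0^1B^1_t\,dt$.

\subsection{Standardized features}

Let $\cH\subset L^2[0,1]$ be the completion of the step functions under $\|u\|^2=\Var\int u\,dB^1$. Each $F\in L^2(\sigma(B))$ has a chaos expansion
\[
F=\sum_{q\ge0}\ \sum_{\bi\in\{1,\dots,d\}^q}\mathbb I_\bi(f_\bi),\qquad
\|F\|_2^2=\sum_q q!\sum_\bi\|f_\bi\|^2 .
\]
Here $\mathbb I_\bi(u_1\otimes\dots\otimes u_q)$ is the Wick product of the variables $\int u_s\,dB^{i_s}$. The kernels $f_\bi\in\cH^{\otimes q}$ are symmetric under simultaneous permutation of indices and variables. If $H<1/4$, then for each dyadic interval $I\subset[0,1]$ there is an element $\tau_I\in\cH\otimes\cH$ with
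\[
\langle\tau_I,u\otimes v\rangle=\int_Iu(t)v(t)\,dt;
\]
see Appendix~\ref{app:lower}. In this sense kernels can be restricted to a diagonal.

\begin{definition}[Interaction classes]\label{def:D}
Let $H<1/4$ and let $j\ge0$ be an integer. The space $\cD_j$ consists of all $F\in L^2(\sigma(B))$ such that
\begin{equation}\label{ell}
\langle f_\bi,\ \tau_{I_0}\otimes\dots\otimes\tau_{I_j}\otimes v\rangle=0
\end{equation}
whenever $q\ge2j+2$, the pairs $(i_1,i_2),\dots,(i_{2j+1},i_{2j+2})$ are mixed, $I_0,\dots,I_j$ are dyadic intervals and $v\in\cH^{\otimes(q-2j-2)}$.
\end{definition}

In Malliavin notation, $\cD_0$ is given by the equations $D^i_tD^l_tF=0$ for $i\ne l$, read in each chaos. It contains every functional of a single component. It contains $B^1_{0,1/2}B^2_{1/2,1}$, but not $B^1_1B^2_1$.

\begin{theorem}[Risk floor for the standardized Lasso]\label{thm:lower}
Let $H<1/4$, $j\ge0$ and $\lambda_n\kappa_n^{j+1}\to\infty$. For the standardized Lasso, with or without time, for every $K$ and every sequence $N_n$,
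\[
\cE_n\ge\dist(F,\cD_j)^2-o_P(1).
\]
\end{theorem}

\begin{theorem}[Attainment of the floor]\label{thm:upper}
Let $H\le1/4$, $N_n\to\infty$ and $\lambda_n\to0$. For the standardized Lasso with time, $\cE_n\le\rho_K+o_P(1)$, where $\rho_K$ is deterministic, does not depend on $(N_n)$ or $(\lambda_n)$, and satisfies
\[
\lim_{K\to\infty}\rho_K=\begin{cases}\dist(F,\cD_0)^2,&H<1/4,\\0,&H=1/4.\end{cases}
\]
\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}. Suppose that $H<1/4$, $N_n\to\infty$ and $\kappa_n^{-1}\ll\lambda_n\ll1$. The two theorems then show that the excess risk of the standardized Lasso with time tends to exactly $\dist(F,\cD_0)^2$, as first $n$ and then $K$ tends to infinity. For the customary choice $\lambda_n\asymp N_n^{-1/2}$, this is the regime $1\ll N_n\ll n^{1-4H}$.

\section{Limit law and covariance of signature terms}\label{sec:moments}

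\subsection{Renormalized log-signature}

Let $L$ be the free Lie algebra on $e_0,\dots,e_d$, and put $c_{il}=[e_i,e_l]$ for $1\le i<l\le d$. Let $L_0=L$, let $L_1$ be the ideal generated by the $c_{il}$, and let $L_{m+1}=[L_1,L_m]$ for $m\ge1$. Then $[L_m,L_{m'}]\subset L_{m+m'}$.

Choose a basis $(b_a)$ of $L$ that contains the $e_i$ and the $c_{il}$, is homogeneous in each letter, and is adapted to this filtration. The last condition means that $L_m=\operatorname{span}\{b_a:m_a\ge m\}$ for certain integers $m_a$. Let $b_a$ contain $z_a$ zeros and $k_a$ nonzero letters. We call $z_a+k_a$ its \emph{length} and $m_a$ its \emph{order}. Note that $k_a\ge2m_a$. Length and order extend additively to monomials in the coordinates $x^a$ of $x=\sum_ax^ab_a$. The length or order of a polynomial is the maximum over its monomials.

We truncate $L$ at length $K$. Let $\Lambda^n\in L$ be the logarithm of the signature of $(t,B^n_t)$, and define
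\[
\delta_\varepsilon b_a=\varepsilon^{m_a}b_a,\qquad Z^n=\delta_{1/\kappa_n}\Lambda^n .
\]
By the shuffle identity, the span of $\{S^n_w:|w|\le K\}$ is the space of polynomials of length at most $K$ in $\Lambda^n$. \emph{This space does not change when $\Lambda^n$ is replaced by $Z^n$.} The model without time uses only the coordinates with $z_a=0$.

The bracket $[x,y]_\varepsilon=\delta_\varepsilon[\delta_\varepsilon^{-1}x,\delta_\varepsilon^{-1}y]$ is polynomial in $\varepsilon$. It therefore extends to $\varepsilon=0$, as a contraction in the sense of In\"on\"u and Wigner. Write $*_\varepsilon$ for its Baker--Campbell--Hausdorff product, and $*$ for $*_0$. The bracket $[\cdot,\cdot]_0$ is graded by order, and $[e_i,e_l]_0=0$ for $i,l\ge1$.

Identify $B$ with $\sum_iB^ie_i$. Let $W=\sum_{i<l}W^{il}c_{il}$, where the $W^{il}$ are independent standard Brownian motions, independent of $B$. In the nilpotent group $(L,*)$ define
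\begin{equation}\label{Psi}
V_t=\int_0^te^{\ad_0B_s}(e_0\,ds+dW_s),\qquad dU_t=U_t\circ dV_t,\qquad \Psi_t=U_t*B_t .
\end{equation}
Here $\ad_0x=[x,\cdot]_0$. Given $B$, the process $V$ is a semimartingale, and $U$ is the solution of the left-invariant Stratonovich equation started at the identity. No integral against $B$ is needed.

Let $\mathcal V_K$ be the space of polynomials of length at most $K$ in $\Psi_1$. Without time, only the coordinates with $z_a=0$ are used.

\begin{theorem}[Nondegenerate limit]\label{thm:limit}
Let $H\le1/4$. Then $(B,Z^n)\to(B,\Psi_1)$ in law, and $Z^n$ is bounded in every $L^p$, $p<\infty$. If $P$ is a nonzero polynomial in the coordinates other than that of $e_0$, then $P(\Psi_1)\ne0$ almost surely.
\end{theorem}

The $e_0$ coordinate is excluded because it equals $1$. The proof is in Appendix~\ref{app:limit}.

\subsection{Exact size of each term}

Write $S^n_w(I)$ for the signature over an interval $I$ whose endpoints are sampling times.

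\begin{theorem}[Covariance asymptotics]\label{thm:words}
Let $H\le1/4$. The variables $\kappa_n^{-m(w)}S^n_w$ converge jointly in law to almost surely nonzero variables $\Xi_w$, and
\[
\E[S^n_vS^n_w]=\kappa_n^{m(v)+m(w)}\big(\E[\Xi_v\Xi_w]+o(1)\big).
\]
For each $w$ and $p<\infty$, $\|S^n_w(I)\|_p\le C\kappa_n^{m(w)}$ uniformly in $I$ and $n\ge2$.
\end{theorem}

\begin{proof}
We claim that the polynomial $P_w(x)=\langle w,\exp x\rangle$ has order exactly $m(w)$. Here $\langle w,\cdot\rangle$ is the coefficient of $w$ in the tensor algebra.

A product $b_{a_1}\cdots b_{a_p}$ of total order $m$ lies in the $m$th power of the associative ideal generated by the $c_{il}$. All words that occur in it have order at least $m$. Hence $P_w$ has order at most $m(w)$.

Conversely, replace $m(w)$ disjoint adjacent mixed pairs in $w$ by their commutators. This gives a product of basis elements that has total order $m(w)$ and pairs nontrivially with $w$. Among all products of total order at least $m(w)$ that pair nontrivially with $w$, take one with the fewest factors. Exchanging two neighboring factors changes it by products with fewer factors and no smaller order. So all its rearrangements have the same pairing with $w$, and the corresponding monomial occurs in $P_w$. This proves the claim.

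All monomials of $P_w$ have length $|w|$, so they remain distinct when the $e_0$ coordinate is set to $1$. Now apply Theorem~\ref{thm:limit} to $S^n_w=P_w(\delta_{\kappa_n}Z^n)$. The bound on subintervals follows in the same way from \eqref{mom} below.
\end{proof}

\section{Results for option payoffs}

For $\bk\in\mathbb N_0^d$, let $\mathrm{He}_\bk$ be the product Hermite polynomial, normalized in $L^2$ of the standard Gaussian law. Put
\[
\mu(\bk)=\min\big\{\lfloor|\bk|/2\rfloor,\ |\bk|-\max_ik_i\big\}.
\]
This is the largest number of disjoint mixed pairs that can be formed from $k_i$ copies of each letter $i$.

\begin{corollary}[Terminal payoffs]\label{cor:terminal}
Let $H<1/4$, $j\ge0$ and $F=\sum_\bk\alpha_\bk\mathrm{He}_\bk(B_1)$. Put $c_H=\|\tau_{[0,1]}\|^{-2}>0$. The standardized Lasso, with or without time, satisfies
\begin{align*}
\cE_n&\ge c_H^{\,j+1}\sum_{\mu(\bk)>j}\alpha_\bk^2-o_P(1)&&\text{if }\lambda_n\kappa_n^{j+1}\to\infty,\\
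\cE_n&\le\sum_{\mu(\bk)>j\text{ or }|\bk|>K}\alpha_\bk^2+o_P(1)&&\text{if }\lambda_n\kappa_n^{j}\to0\text{ and }N_n\to\infty .
\end{align*}
\end{corollary}

\begin{proof}
Let $\mu(\bk)>j$ and $q=|\bk|$. Choose $\bi$ with $k_i$ entries equal to $i$, beginning with $j+1$ mixed pairs. The kernel $f_\bi$ is a multiple of $1^{\otimes q}$, and $\|1\|=1$. Let $F'\in\cD_j$ have kernels $f'_\bi$. Testing against $\tau_{[0,1]}^{\otimes(j+1)}\otimes1^{\otimes(q-2j-2)}$ gives
\[
\|f_\bi-f'_\bi\|^2\ge c_H^{\,j+1}\|f_\bi\|^2 .
\]
By symmetry the same holds for all rearrangements of $\bi$. Sum over these and over $\bk$, and apply Theorem~\ref{thm:lower}.

For the second bound, keep the terms of $F$ with $\mu(\bk)\le j$ and $|\bk|\le K$. By the shuffle identity, their sum is a combination of features $S^n_w$ with $m(w)\le j$, with coefficients independent of $n$. Its penalty is $O_P(\lambda_n\kappa_n^j)$ by Theorem~\ref{thm:words}. Now apply Lemma~\ref{lem:oracle}.
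\end{proof}

The critical penalty sizes are therefore $\kappa_n^{-1},\kappa_n^{-2},\dots$. We now consider the four payoffs used in \cite{MIL}, as functionals of $B$ with $d=2$ and $H<1/4$.

\textbf{Call and Asian Options.}
The payoffs $(B^1_1-1.2)^+$ and $(\int_0^1B^1_t\,dt-1.2)^+$ depend on one component, so they belong to $\cD_0$. For them, $\rho_K\to0$ in Theorem~\ref{thm:upper}.

\textbf{Rainbow Options.}
Let $F=\phi(B_1)$, where $\phi(x)=(x_1-x_2)^+$ or $\phi(x)=(\max(x_1,x_2)-1.2)^+$. Here $\mu(\bk)=\min(k_1,k_2)$. If $\alpha_\bk$ vanished whenever $\mu(\bk)>j$, then $\partial_1^{j+1}\partial_2^{j+1}\phi$ would vanish as a distribution. But on $\{x_1,x_2>1.2\}$ this derivative is $\pm\delta^{(2j)}(x_1-x_2)$ for both payoffs. So the lower bound of Corollary~\ref{cor:terminal} is positive for every $j$.

Consequently, if $\lambda_n\ge n^{-A}$ for some $A$, the standardized Lasso satisfies
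\[
\cE_n\ge c(H,A)-o_P(1),\qquad c(H,A)>0,
\]
for every truncation level and every number of training paths. By Theorem~\ref{thm:raw}, the raw Lasso has no such floor.

\section{Conclusion}

For $H\le1/4$ the sampled signature diverges, but its linear span has a limit, and that limit is universal. Whether the Lasso can use this span depends on how the features are scaled. For $H<1/4$ and penalties that decay at most polynomially in $n$, standardization excludes certain simultaneous interactions between components at every fixed level. We have not obtained rates in $K$, and we do not treat levels that grow with $n$. For $j\ge1$ we have not shown that the floor in Theorem~\ref{thm:lower} is attained.

\appendix
\section{Appendix: Proofs}

\subsection{Notations}

Constants $C$ never depend on $n$ or on the time interval in an estimate. The \emph{cells} are $T_k=[(k-1)/n,k/n]$, and $\xi^i_k$ is the increment of $B^i$ over $T_k$. A \emph{grid interval} is a union of consecutive cells. Intervals are called disjoint if their interiors are. We write $Z^n_I$ for the renormalized log-signature over $I$.

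Split a grid interval $I$ with at least two cells into a left part $I^-$ and a right part $I^+$, whose numbers of cells differ by at most one, and iterate. Let $\mathcal T_g(I)$ be the set of intervals with at least two cells obtained after $g\ge0$ steps. There are at most $2^g$ of them, they are disjoint, and each has length at most $2^{1-g}|I|$.

We use two facts about a finite sum of Wiener chaoses \cite[Chapters 5 and 6]{Jan}. All $L^p$ norms with $p<\infty$ are equivalent on it, and each of its elements vanishes with probability $0$ or $1$.

\subsection{Almost orthogonality and the L\'evy area}

\begin{lemma}\label{lem:orth}
Let $J_1,\dots,J_p$ be disjoint grid intervals. If $u_s\in\cH^{\otimes q}$ is a grid step function supported in $J_s^q$, then $\|\sum_su_s\|^2\le2^q\sum_s\|u_s\|^2$. If $G_s$ is a centered polynomial of degree at most $q$ in the cell increments inside $J_s$, then $\|\sum_sG_s\|_2^2\le2^q\sum_s\|G_s\|_2^2$.
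\end{lemma}

\begin{proof}
The unit-step increments $\eta_k$ of a scalar fBm have covariance $-\omega_k$ at lag $k\ne0$. By concavity $\omega_k>0$, and by telescoping $\sum_{k\ne0}\omega_k=1$. Hence, for finitely supported $u$,
\begin{equation}\label{dirichlet}
\Var\sum_ku(k)\eta_k=\sum_{k<k'}\omega_{k'-k}\big(u(k)-u(k')\big)^2 .
\end{equation}
If the $u_s$ have disjoint supports, then for given $k,k'$ at most two of the differences $u_s(k)-u_s(k')$ are nonzero. This proves the case $q=1$.

Thus the summation map from the orthogonal direct sum of the spaces of step functions on the $J_s$ into $\cH$ has norm at most $\sqrt2$. Its $q$th tensor power has norm at most $2^{q/2}$, which is the first claim. The second follows by applying the first to each chaos kernel.
\end{proof}

Let $A^{il}_I$ be the L\'evy area of $(B^{n,i},B^{n,l})$ over $I$. It is the $c_{il}$ coordinate of the log-signature. Put $[s,t]_n=[\lfloor ns\rfloor/n,\lfloor nt\rfloor/n]$.

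\begin{lemma}\label{lem:area}
For grid intervals, $\|A^{il}_I\|_2\le C\kappa_n|I|^{1/2}$. Jointly with $B$, any finite collection of the variables $\kappa_n^{-1}A^{il}_{[s,t]_n}$ converges in law to the corresponding increments $W^{il}_{s,t}$.
\end{lemma}

\begin{proof}
Let $x,y$ be independent scalar fBms, and put $M=n|I|$ and $\bar x_k=(x_{k-1}+x_k)/2$. Then $n^{2H}A^{il}_I$ has the law of
\[
\sum_{k=1}^M\bar x_k(y_k-y_{k-1})-\tfrac12x_My_M .
\]
The last term has $L^2$ norm $M^{2H}/2$. A direct computation gives
\[
\gamma_k:=\E(\bar x_{k+1}-\bar x_1)^2=k^{2H}-(1+\omega_k)/2>0,\qquad k\ge1 .
\]
Apply \eqref{dirichlet} given $x$. The pairs with exactly one index in $\{1,\dots,M\}$ have total weight $\Var y_M=M^{2H}$, and $\E\bar x_k^2\le M^{2H}$ for $k\le M$. Therefore
\[
\E\Big(\sum_{k=1}^M\bar x_k(y_k-y_{k-1})\Big)^2=\sum_{k=1}^{M-1}(M-k)\omega_k\gamma_k+O(M^{4H}).
\]
Since $\omega_k\gamma_k\sim H(1-2H)k^{4H-2}$, this is asymptotic to $\sigma_H^2M$ if $H<1/4$, and to $\frac18M\log M$ if $H=1/4$. The moment bound follows, and $\Var(\kappa_n^{-1}A^{il}_{[s,t]_n})\to t-s$.

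By Chen's identity, the area is additive over adjacent intervals up to a term bounded in $L^2$. Areas with different index pairs are uncorrelated, by a sign change of one component. Hence all covariances converge to those of $W$.

Next regard the area as a bilinear form in two Cameron--Martin paths $h,h'$, with increments $h_J,h'_J$. Chen's identity gives
\[
A_I(h,h')=\frac12\sum_{g\ge0}\sum_{J\in\mathcal T_g(I)}\big(h_{J^-}h'_{J^+}-h'_{J^-}h_{J^+}\big).
\]
By Lemma~\ref{lem:orth} and duality, $\sum_Jh_J^2\le2\max_J|J|^{2H}\|h\|^2$ for disjoint grid intervals. So the form has operator norm at most $C\sum_g2^{-2Hg}$, uniformly in $n$.

A fixed linear combination $X_n$ of normalized areas can thus be written as $\sum_k\vartheta_k(\zeta_k^2-1)$, where $(\zeta_k)$ is an orthonormal basis of the first chaos depending on $n$. Here $\max_k|\vartheta_k|\le C/\kappa_n$, and $2\sum_k\vartheta_k^2$ tends to the limiting variance $v$. For a fixed $G=\sum_kg_k\zeta_k$ in the first chaos,
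\[
\E e^{\mathrm i(X_n+G)}=\prod_k\frac{e^{-\mathrm i\vartheta_k}}{\sqrt{1-2\mathrm i\vartheta_k}}\exp\Big(-\frac{g_k^2}{2(1-2\mathrm i\vartheta_k)}\Big)\longrightarrow e^{-v/2}\,\E e^{\mathrm iG}.
\]
This proves the convergence and the independence from $B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

The first two steps are a sewing argument in the spirit of \cite{Le}, with Lemma~\ref{lem:orth} in place of martingale estimates. Call $e_0,\dots,e_d$ and the $c_{il}$ \emph{generators}, and put
\[
\theta_a=z_a+k_aH+m_a(\tfrac12-2H).
\]
If $b_a$ is not a generator, then one of the following holds:
\begin{itemize}
\item[(i)] $z_a\ge1$ and $k_a\ge1$, so that $\theta_a\ge1+H$;
\item[(ii)] $z_a=0$, $k_a\ge3$ and $m_a\ge1$, so that $\theta_a\ge\frac12+H$.
\end{itemize}
In case (ii), $Z^{n,a}_I$ is centered. Indeed, reversing the order and the signs of the increments in $I$ preserves their law, and it changes the sign of the log-signature without time.

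\textbf{Step 1: moments.}
We show by induction on the length of $b_a$ that, for grid intervals,
\begin{equation}\label{mom}
\|Z^{n,a}_I\|_p\le C|I|^{\theta_a}.
\end{equation}
For generators this is clear or follows from Lemma~\ref{lem:area}. The other coordinates vanish on a single cell, so
\[
Z^{n,a}_I=\sum_{g\ge0}\sum_{J\in\mathcal T_g(I)}R_J,\qquad R_J=Z^{n,a}_J-Z^{n,a}_{J^-}-Z^{n,a}_{J^+}.
\]
Chen's identity reads $Z^n_J=Z^n_{J^-}*_{1/\kappa_n}Z^n_{J^+}$. Hence $R_J$ is a fixed linear combination of terms $\kappa_n^{-r}\Pi$ with $r\ge0$. Each $\Pi$ is a product of shorter coordinates over $J^\pm$, with $z_a$ zeros, $k_a$ nonzero letters and order $m_a-r$ in total. By induction, $\|\Pi\|_2\le C|J|^{\theta_a-r(1/2-2H)}$. Since $|J|\ge1/n$, we have $\kappa_n^{-1}\le C|J|^{1/2-2H}$. Thus $\|R_J\|_2\le C|J|^{\theta_a}$.

Use the triangle inequality in case (i) and Lemma~\ref{lem:orth} in case (ii). In both cases, the sum over $\mathcal T_g(I)$ has $L^2$ norm at most $C2^{-gH}|I|^{\theta_a}$. Summing over $g$ and using the equivalence of norms proves \eqref{mom}. The same two inequalities now give
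\begin{equation}\label{small}
\Big\|\sum_JZ^{n,a}_J\Big\|_2\le C\max_J|J|^H
\end{equation}
for every non-generator and every family of disjoint grid intervals in $[0,1]$.

\textbf{Step 2: identification of the limit.}
By \eqref{mom}, every subsequence has a further subsequence along which $B$ and the variables $Z^n_{[s,t]_n}$, for dyadic $s<t$, converge jointly in law. Call the limit $(B,(Z_{s,t}))$. It satisfies $Z_{s,u}=Z_{s,t}*Z_{t,u}$ and, by Fatou's lemma, \eqref{small}. By Lemma~\ref{lem:area}, its generator coordinates are the increments of $t$, of $B$ and of an independent Brownian motion $W$.

Build $\Psi$ from this $(B,W)$, and put $\Psi_{s,t}=(-\Psi_s)*\Psi_t$. Its generator coordinates are the same as those of $Z_{s,t}$. Since $e_1,\dots,e_d$ commute for $*$, the variable $\Psi_{s,t}$ is obtained by applying \eqref{Psi} to the increments of $(B,W)$ after time $s$. For $c>0$, the map $b_a\mapsto c^{\theta_a}b_a$ is an automorphism of $[\cdot,\cdot]_0$. Self-similarity therefore gives $\|\Psi^a_{s,t}\|_2=C_a|t-s|^{\theta_a}$.

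For a non-generator, $\sum_J\Psi^a_J\to0$ in $L^2$ along partitions of an interval with vanishing mesh. This is immediate if $\theta_a>1$. Otherwise we are in case (ii), and either $m_a=1$ or $(m_a,k_a)=(2,4)$. In the first situation $\Psi^a_J$ is linear in $W$. In the second it is a combination of L\'evy areas of $W$. In both, the $\Psi^a_J$ are independent and centered given $B$, so $\theta_a>1/2$ suffices.

Suppose that $Z$ and $\Psi$ agree in all coordinates shorter than a non-generator $b_a$. Then $Z^a_{s,t}-\Psi^a_{s,t}$ is additive. It equals its sum over any dyadic partition of $[s,t]$, and these sums tend to zero. By induction $Z=\Psi$, which proves the convergence.

\textbf{Step 3: nondegeneracy.}
The variable $P(\Psi_1)$ lies in a finite sum of chaoses of $(B,W)$. It therefore suffices to show that $P(\Psi_1)=0$ almost surely implies $P=0$.

Let $\Psi(h)$ be given by \eqref{Psi} with $B$ replaced by a continuous path $h$ starting at $0$. The coordinates of $\Psi_1(h)$ are polynomials in $h_1$ and in iterated It\^o and Lebesgue integrals whose integrands are polynomial in $h$. So $h\mapsto\E P(\Psi_1(h))^2$ is continuous in the uniform norm. The law of $B$ has full support, so this function vanishes identically.

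For piecewise linear $h$,
\[
d\Psi(h)=\Psi(h)\circ(e_0\,dt+dh+dW).
\]
By the Stroock--Varadhan support theorem (see \cite{FV}), the support of $\Psi_1(h)$ contains the endpoint obtained by replacing $W$ with any piecewise linear path. Let the two paths move only during time intervals that shrink to points. It follows that $P$ vanishes at all products
\[
x_0*(t_1e_0)*x_1*\dots*(t_pe_0)*x_p,\qquad t_s\ge0,\quad\sum_st_s=1,
\]
where the $x_s$ lie in the span of the generators other than $e_0$. The value of $P$ at such a product is a polynomial in $(t_s)$, so the restriction $t_s\ge0$ can be dropped.

The generators generate $(L,[\cdot,\cdot]_0)$. Indeed, the $e_i$ generate $L/L_1$, the space $L_1$ is spanned by iterated brackets of the $e_i$ with one $c_{il}$, and $L_{m+1}=[L_1,L_m]$. Their one-parameter subgroups therefore generate $(L,*)$. Thus every element with $e_0$ coordinate $1$ is one of the above products with real $t_s$, and $P=0$. \qed

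\subsection{Proof of Theorem~\ref{thm:raw}}\label{app:raw}

Let $\Phi(x)$ be the vector of monomials of length at most $K$ in the coordinates used by the model, omitting that of $e_0$. By Theorem~\ref{thm:limit},
\begin{equation}\label{gram}
\E[\Phi(Z^n)\Phi(Z^n)^\top]\to\Sigma:=\E[\Phi(\Psi_1)\Phi(\Psi_1)^\top],\qquad
\E[Y\Phi(Z^n)]\to\psi:=\E[F\Phi(\Psi_1)],
\end{equation}
and $\Sigma$ is positive definite. For the second limit, approximate $F$ in $L^2$ by bounded continuous functions of $B$.

\begin{lemma}\label{lem:oracle}
Let $N_n\to\infty$. Let $\beta^n$ be deterministic and such that $F^n=\sum_w\beta^n_wS^n_w$ is bounded in $L^2$. For either version of \eqref{lasso},
\[
\cE_n\le\|F-F^n\|_2^2+\lambda_n\sum_ws_w|\beta^n_w|+o_P(1).
\]
\end{lemma}

\begin{proof}
Write each predictor as $\gamma^\top\Phi(Z^n)$. The variables inside the expectations on the left of \eqref{gram} are bounded in $L^{3/2}$, so their empirical means also tend to $\Sigma$ and $\psi$ in probability. Consider the empirical loss minus $N^{-1}\sum_\nu y_\nu^2$, and the excess risk minus $\|F\|_2^2$. Both tend to $\gamma^\top\Sigma\gamma-2\psi^\top\gamma$ in probability, uniformly on bounded sets of $\gamma$.

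Comparison with $\beta=0$ in \eqref{lasso} and positivity of $\Sigma$ show that the fitted $\gamma$ is $O_P(1)$. The vector $\gamma$ of $F^n$ is bounded as well. Comparison with $\beta^n$ in \eqref{lasso} now gives the claim.
\end{proof}

\textbf{Convergence.}
By \eqref{gram}, the squared distance from $F$ to the span of the features tends to $\|F\|_2^2-\psi^\top\Sigma^{-1}\psi=r_K$. This distance is a lower bound for $\cE_n$. For the upper bound, apply Lemma~\ref{lem:oracle} to $F^n=\psi^\top\Sigma^{-1}\Phi(Z^n)$. Its coefficients $\beta^n_w$ can be chosen bounded, because a monomial in $Z^n$ is the same monomial in $\Lambda^n$ times a nonpositive power of $\kappa_n$.

\textbf{Universality.}
It suffices to treat the model without time. Let $\mathcal C$ be the set of complex random variables that lie in the $L^p$ closure of the complex span of $\bigcup_K\mathcal V_K$ for every $p<\infty$. By H\"older's inequality, $\mathcal C$ is an algebra. We will show that
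\begin{equation}\label{goal}
\int_0^1t^{r-1}B^i_t\,dt\in\mathcal C\qquad(r\ge1,\ 1\le i\le d).
\end{equation}
These Gaussian variables generate $\sigma(B)$, so polynomials in them are dense in $L^2(\sigma(B))$. Hence \eqref{goal} implies $r_K\to0$.

Before truncation, the $b_a$ with $z_a=0$ and $m_a\ge1$ span the derived algebra of the free Lie algebra on $e_1,\dots,e_d$. By the Shirshov--Witt theorem \cite[Chapter 2]{Reu}, this subalgebra is free. Being graded, it is freely generated by any homogeneous basis of a complement of its own derived algebra, in particular by the $b_a$ with $z_a=0$ and $m_a=1$. On this subalgebra, $[\cdot,\cdot]_0$ is the graded bracket of the lower central series, so it is free on the same generators. The part of $U_1=\Psi_1*(-B_1)$ without time is therefore the truncated Stratonovich log-signature of the corresponding coordinates $V^a$. It follows that every iterated Stratonovich integral of these $V^a$ belongs to some $\mathcal V_K$.

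Fix $i$ and $l\ne i$. Write $X=B^i$, and let $M$ be the component of $W$ indexed by $\{i,l\}$. The Lie polynomials with $p+1$ letters $i$ and one letter $l$ form a line. This line has order $1$, since each factor of a bracket in $[L_1,L_1]$ would have to contain $l$. The corresponding $V^a$ is a nonzero multiple of $\int X^p\,dM$.

Let $\mathcal J(\phi_1,\dots,\phi_q)$ be the iterated Stratonovich integral over $[0,1]$ of the martingales $\int\phi_s(X)\,dM$, given $X$. We have shown that it belongs to $\mathcal C$ when the $\phi_s$ are polynomials. Conversion to It\^o integrals \cite[Proposition 2.6]{NT} gives
\begin{equation}\label{ito}
\mathcal J(\phi_1,\dots,\phi_q)=\sum_\pi2^{-|\pi|}\mathcal J_\pi .
\end{equation}
Here $\pi$ runs over the sets of disjoint adjacent pairs in $\{1,\dots,q\}$. The term $\mathcal J_\pi$ is the ordered integral of $\prod_s\phi_s(X_{t_s})$, in which the two times of each pair are identified and integrated against $dt$. The other times are integrated against $dM$ in the It\^o sense.

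Given $X$, each $\mathcal J_\pi$ is a multiple Wiener integral. By Cauchy--Schwarz, its kernel has norm at most $\prod_s\|\phi_s(X)\|_{L^2[0,1]}$. Hence, for $p\ge2$,
\[
\|\mathcal J(\phi_1,\dots,\phi_q)\|_p\le C\prod_s\|\phi_s\|_{L^{pq}(\varrho)},\qquad\varrho=\int_0^1\operatorname{Law}(X_t)\,dt .
\]
The measure $\varrho$ has exponential moments, so polynomials are dense in $L^{pq}(\varrho)$. Thus $\mathcal J(\phi_1,\dots,\phi_q)\in\mathcal C$ for all continuous $\phi_s$ of polynomial growth.

Take $q=2r$, with $\phi_{2s-1}(x)=e^{\mathrm i\zeta_sx}$ and $\phi_{2s}(x)=e^{-\mathrm i\zeta_sx}$, and multiply $\phi_{2r}$ by $x$. Average over independent $\zeta_s\sim\mathcal N(0,R^2)$. This is a Bochner integral in each $L^p$, so the result lies in $\mathcal C$. It is given by \eqref{ito} with the integrand
\[
X_{t_{2r}}\prod_{s=1}^r\exp\Big(-\frac{R^2}2(X_{t_{2s-1}}-X_{t_{2s}})^2\Big).
\]
The term $\pi=\{(1,2),\dots,(2r-1,2r)\}$ equals
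\[
\frac{2^{-r}}{(r-1)!}\int_0^1t^{r-1}X_t\,dt .
\]
In any other term, some $t_{2s-1}$ and $t_{2s}$ are distinct integration variables. Almost surely $X_t\ne X_u$ for almost all $(t,u)$. So, as $R\to\infty$, that term tends to zero in every $L^p$ by dominated convergence. This proves \eqref{goal}. \qed

Hager and Pelizzari \cite{HP} also use adjacent Brownian letters to produce time integrals, in expectation. The average over frequencies is what recovers them in $L^p$ here.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{Existence of $\tau_I$.}
For dyadic $J$, let $h_J$ be the Haar function with values $\pm1$ on $J$. Write $u(\bar I)$ for the mean of $u$ over $I$, and $u(J)$ for the mean of $uh_J$ over $J$. The squared norm of $\cH$ is a multiple of $\int|\hat u(\xi)|^2|\xi|^{1-2H}d\xi$. For functions supported in $[0,1]$, this is equivalent to the squared Sobolev norm of index $\frac12-H$. The normalized Haar system is a Riesz basis of the $L^2$ Sobolev spaces of index in $(-\frac12,\frac12)$ \cite[Chapter 2]{Tri}. Together with self-similarity, this gives
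\begin{equation}\label{haar}
\|u1_I\|^2\asymp|I|^{2H}u(\bar I)^2+\sum_{J\subset I}|J|^{2H}u(J)^2
\end{equation}
uniformly in dyadic $I$. Since $u(\bar I)=u(\overline{[0,1]})+\sum_{J\supsetneq I}\pm u(J)$, Cauchy--Schwarz yields
\begin{equation}\label{mean}
|I|^{2H}u(\bar I)^2\le C\|u\|^2 .
\end{equation}
In particular, multiplication by $1_I$ is bounded on $\cH$.

We use the same notation in each variable of $f\in\cH\otimes\cH$, and define
\begin{equation}\label{trace}
\langle\tau_I,f\rangle=|I|\,f(\bar I,\bar I)+\sum_{J\subset I}|J|\,f(J,J).
\end{equation}
For $H<1/4$ we have $\sum_{J\subset I}|J|^{2-4H}=C|I|^{2-4H}<\infty$, so this functional is bounded by \eqref{haar}. By Parseval's identity, it equals $\int_Iuv$ at $f=u\otimes v$.

\textbf{A derivative estimate.}
Let $\ell(F)$ be the left side of \eqref{ell}, for a fixed choice of $\bi$, $I_0,\dots,I_j$ and $v$. We claim that
\begin{equation}\label{key}
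|\ell(S^n_w)|\le C_\ell\,\kappa_n^{m(w)-j-1}.
\end{equation}
The feature $S^n_w$ is a polynomial in the $\xi^i_k$. With $\partial^i_k=\partial/\partial\xi^i_k$, its kernels are
\[
f_\bi=\frac1{q!}\sum_{k_1,\dots,k_q}\E\big[\partial^{i_1}_{k_1}\cdots\partial^{i_q}_{k_q}S^n_w\big]\,1_{T_{k_1}}\otimes\dots\otimes1_{T_{k_q}} .
\]
The pairing $\langle\tau_I,1_{T_k}\otimes1_{T_{k'}}\rangle$ vanishes for $k\ne k'$ and is at most $1/n$ for $k=k'$. After the first $2j+2$ variables are paired in this way, the remaining ones form a multiple of a chaos kernel of the differentiated polynomial. Therefore
\begin{equation}\label{cells}
|\ell(S^n_w)|\le\frac{C_\ell}{n^{j+1}}\sum_{k_0,\dots,k_j}\Big\|\prod_{s=0}^j\partial^{i_{2s+1}}_{k_s}\partial^{i_{2s+2}}_{k_s}S^n_w\Big\|_2 .
\end{equation}

Suppose that $k_0,\dots,k_j$ take $r$ distinct values. Apply Chen's identity at the endpoints of these $r$ cells. It writes $S^n_w$ as a sum over factorizations $w=u_0v_1u_1\cdots v_ru_r$, where the words $v_s$ are evaluated on the cells and the words $u_s$ on the gaps. The derivatives act only on the cell factors.

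On a cell, the factor of $v_s$ is the product of the corresponding increments divided by $|v_s|!$. Its derivative vanishes unless $v_s$ contains two different nonzero letters. If it does, there are two cases:
\begin{itemize}
\item $v_s$ contains no zero. Then $m(v_s)\ge1$, and the derivative is bounded in every $L^p$.
\item $v_s$ contains a zero. Then the derivative has $L^p$ norm at most $C/n\le C/\kappa_n$.
\end{itemize}
We also have $\sum_sm(u_s)+\sum_sm(v_s)\le m(w)$. By Theorem~\ref{thm:words} on the gaps and H\"older's inequality, the norm in \eqref{cells} is at most $C\kappa_n^{m(w)-r}$. There are at most $Cn^r$ tuples with $r$ distinct values, and $n^{r-j-1}\le C\kappa_n^{r-j-1}$. This proves \eqref{key}.

\textbf{The estimator.}
If an average of nonnegative numbers is below $\varepsilon$, at least half of them are below $2\varepsilon$. By Markov's inequality, for every $N$,
\[
\mathbb P\big(s_w^2<\varepsilon\kappa_n^{2m(w)}\big)\le2\,\mathbb P\big((S^n_w)^2<2\varepsilon\kappa_n^{2m(w)}\big).
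\]
Since $\Xi_w\ne0$ almost surely, it follows that $\kappa_n^{m(w)}/s_w=O_P(1)$. Comparison with $\beta=0$ in \eqref{lasso} gives
\[
\lambda_n\sum_ws_w|\hat\beta_w|\le N^{-1}\sum_\nu y_\nu^2=O_P(1).
\]
By \eqref{key}, the predictor $\hat F=\sum_w\hat\beta_wS^n_w$ satisfies
\[
\ell(\hat F)=O_P\big(\lambda_n^{-1}\kappa_n^{-j-1}\big)=o_P(1).
\]
The same holds for any finite linear combination $\ell$ of these functionals. If $\ell$ has norm one, then $\cE_n^{1/2}\ge|\ell(F)|-o_P(1)$. The supremum of $|\ell(F)|$ over such $\ell$ is $\dist(F,\cD_j)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

A word of order zero has the form $w=i_0^{k_0}\,0\,i_1^{k_1}\,0\cdots0\,i_r^{k_r}$, with $i_s\ge1$ and $k_s\ge0$. With $t_0=0$ and $t_{r+1}=1$,
\begin{equation}\label{zero}
S^n_w=\int_{0<t_1<\dots<t_r<1}\prod_{s=0}^r\frac{(B^{n,i_s}_{t_s,t_{s+1}})^{k_s}}{k_s!}\,dt_1\cdots dt_r .
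\end{equation}
This converges in $L^2$ to the same expression with $B$ in place of $B^n$. Let $\mathcal W_K$ be the span of these limits for $|w|\le K$, and set $\rho_K=\dist(F,\mathcal W_K)^2$. For such words $s_w=O_P(1)$, so Lemma~\ref{lem:oracle} gives $\cE_n\le\rho_K+o_P(1)$.

Let $\mathcal W$ be the closure of $\bigcup_K\mathcal W_K$. For $H<1/4$, \eqref{key} with $j=0$ shows that $\mathcal W\subset\cD_0$. It remains to prove that $\mathcal W\supset\cD_0$ for $H<1/4$, and that $\mathcal W=L^2(\sigma(B))$ for $H=1/4$. The argument follows the classical one for Sobolev functions with zero boundary trace.

\textbf{Kernels that avoid the diagonals.}
Replace each block $i_s^{k_s}$ by its shuffle with $0^{p_s}$. The resulting words still have order zero, and \eqref{zero} acquires the weight $\prod_s(t_{s+1}-t_s)^{p_s}/p_s!$. Thus any polynomial weight in $(t_1,\dots,t_r)$ is available. The limiting integrand is continuous in $L^2$, so the Weierstrass theorem gives
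\[
\prod_{s=0}^r(B^{i_s}_{t_s,t_{s+1}})^{k_s}\in\mathcal W
\]
for every fixed partition. In particular, $\mathbb I_\bi(1_{J_1}\otimes\dots\otimes1_{J_q})\in\mathcal W$ whenever the $J_s$ are dyadic intervals of one length and $J_s\ne J_{s'}$ for $i_s\ne i_{s'}$.

Fix $\bi$. Let $\chi_g=\sum_I1_{I\times I}$, where $I$ runs over the dyadic intervals of length $2^{-g}$. For a pair of positions $e=(s,s')$ with $i_s\ne i_{s'}$, let $Q^e_g$ be multiplication by $1-\chi_g(t_s,t_{s'})$. It is bounded on $\cH^{\otimes q}$. List all such pairs as $e^1,\dots,e^p$. By the previous paragraph and the density of dyadic step functions,
\begin{equation}\label{cut}
\mathbb I_\bi\big(Q^{e^p}_{g_p}\cdots Q^{e^1}_{g_1}f\big)\in\mathcal W\qquad\text{for all }f\in\cH^{\otimes q}\text{ and }g_1,\dots,g_p .
\end{equation}

\textbf{Removing the cutoffs.}
For $H<1/4$, call $f$ \emph{admissible} if its contraction with every $\tau_I$ vanishes in each of the pairs $e^1,\dots,e^p$. For $H=1/4$, call $f$ admissible if it is a dyadic step function.

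\begin{lemma}\label{lem:cut}
If $f$ is admissible, then $Q^e_gf$ is admissible, and $Q^e_gf\to f$ weakly in $\cH^{\otimes q}$ as $g\to\infty$.
\end{lemma}

\begin{proof}
Multiplying one variable by a dyadic indicator $1_J$ either commutes with a contraction against $\tau_I$ or turns it into a contraction against $\tau_{I\cap J}$. This proves the first claim for $H<1/4$, and for $H=1/4$ it is clear.

For the second claim, regard $f$ as a function of the two variables in $e$, with values in $\cH^{\otimes(q-2)}$. Lemma~\ref{lem:orth} and \eqref{haar}--\eqref{trace} extend to Hilbert-valued functions by tensorization and density. In particular,
\[
\|\chi_gf\|^2\le4\sum_{|I|=2^{-g}}\|f1_{I\times I}\|^2 .
\]

Let $H=1/4$. For a step function and large $g$, the right side is at most $C2^g2^{-4Hg}=C$. Also $\chi_gf\to0$ in $L^2([0,1]^q)$, into which $\cH^{\otimes q}$ embeds continuously. Hence $\chi_gf\to0$ weakly.

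Let $H<1/4$. By \eqref{haar}, $\|f1_{I\times I}\|^2$ is at most a constant times
\begin{align*}
|I|^{4H}\|f(\bar I,\bar I)\|^2
&+\sum_{J\subset I}|I|^{2H}|J|^{2H}\big(\|f(\bar I,J)\|^2+\|f(J,\bar I)\|^2\big)\\
&+\sum_{J,J'\subset I}|J|^{2H}|J'|^{2H}\|f(J,J')\|^2 .
\end{align*}
Since \eqref{trace} vanishes, Cauchy--Schwarz bounds the first term by $C\sum_{J\subset I}|J|^{4H}\|f(J,J)\|^2$, and hence by a multiple of the last. Apply \eqref{mean} to the middle term and \eqref{haar} to the last. Each $J$ with $|J|\le2^{-g}$ lies in exactly one $I$ of length $2^{-g}$, so
\[
\|\chi_gf\|^2\le C\sum_{|J|\le2^{-g}}|J|^{2H}\big(\|f(\cdot,J)\|^2+\|f(J,\cdot)\|^2\big).
\]
By \eqref{haar}, this is the tail of a convergent series, and it tends to zero.
\end{proof}

The subspace $\mathcal W$ is weakly closed. For admissible $f$, let $g_p,\dots,g_1$ tend to infinity in \eqref{cut}, in this order. Lemma~\ref{lem:cut} gives $\mathbb I_\bi(f)\in\mathcal W$.

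If $H<1/4$, then all kernels of an element of $\cD_0$ are admissible, by Definition~\ref{def:D} and symmetry. So $\cD_0\subset\mathcal W$. If $H=1/4$, then the admissible kernels are dense, and $\mathcal W=L^2(\sigma(B))$. \qed

\end{document}
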